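# Exact Rates for Personalized Federated Learning with Any Quadratic Penalty and Any Local Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanzely, Hanzely, Horváth and Richtárik [1] gave separate lower bounds on the communication and the local computation of personalized federated learning, and matched them up to constant and logarithmic factors. We determine exactly how the two resources interact. We find the best linear rate of span-respecting methods for every convex quadratic penalty coupling the local models. Each client may have its own smoothness constant, strong convexity constant and number of gradient calls per round.

For the objective of [1] with $\mu\ll\lambda\ll L$, the optimal costs are asymptotically
$$\frac{1}{2\sin\theta}\sqrt{\frac\lambda\mu}\,\log\frac1\varepsilon\ \text{ rounds}\qquad\text{and}\qquad\frac{\theta}{\sin\theta}\sqrt{\frac L\mu}\,\log\frac1\varepsilon\ \text{ gradient calls},\qquad 0<\theta\le\frac\pi2 .$$
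Hence no method with a fixed schedule is optimal in both resources: minimal communication costs $\pi/2$ times the minimal computation.

## 1 Introduction

Federated learning (FL) [3] trains models on data that stay with $n$ clients. Training alternates between local work and communication, and both are limited. Rounds are slow, and devices differ in how many gradients they can evaluate before the next round begins.

When the clients' data differ, one shared model may serve none of them well. A common remedy gives client $i$ its own model $x_i\in\mathbb R^d$ and couples the models through a quadratic penalty:
$$\min_{x\in\mathbb R^{nd}}\ F(x):=\frac1n\sum_{i=1}^n f_i(x_i)+\frac1{2n}\sum_{i,l=1}^n W_{il}\langle x_i,x_l\rangle. \tag{1}$$
Here $W$ is a known symmetric positive semidefinite matrix. The loss $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex, with $0<\mu_i<L_i$. Problem (1) covers the task-relationship and graph penalties of multi-task FL [4, 5, 6].

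Taking $W=\lambda(I-\frac1n\mathbf 1\mathbf 1^\top)$, $L_i=L$ and $\mu_i=\mu$ gives the mixing objective of [2]:
$$F(x)=\frac1n\sum_{i=1}^n f_i(x_i)+\frac\lambda{2n}\sum_{i=1}^n\|x_i-\bar x\|^2,\qquad \bar x=\frac1n\sum_{i=1}^n x_i. \tag{2}$$

Hanzely et al. [1] showed that (2) needs $\Omega(\sqrt{\min\{L,\lambda\}/\mu}\,\log\frac1\varepsilon)$ rounds and $\Omega(\sqrt{L/\mu}\,\log\frac1\varepsilon)$ gradient calls. They matched both bounds up to logarithms, and gradient sliding [7, 8] removes the logarithms.

The two lower bounds come from different instances, so they do not say how many rounds an extra local step saves. Answering that requires a lower bound that charges for both resources at once and loses no constant in the rate.

## 2 Contributions

We give such a bound and a matching algorithm.

- We determine the **exact optimal rate** of (1) for every $W$, all $(\mu_i,L_i)$, and all budgets $H_1,\dots,H_n$ of local calls per round (Theorems 3.2 and 4.2). The rate is found by enclosing one $n\times n$ matrix between two diagonal matrices and solving a planar problem for each client.

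- We give an **algorithm attaining this rate**, or coming arbitrarily close when the infimum defining it is not attained. It uses only gradients and sends two vectors per client per round.

- We find the **whole frontier between rounds and gradient calls** for (2) (Corollary 5.2 and Table 1). The progress of a round grows as the sine of a multiple of the number of local steps. It stops growing at about $\pi\sqrt{L/\lambda}$ steps.

- We show that with unlimited local work, the rate for any penalty is determined by the **best condition number achievable by diagonal scaling** (Corollary 5.3).

| Result for (2), $\mu\ll\lambda\ll L$ | Rounds, in units of $\sqrt{\lambda/\mu}\log\frac1\varepsilon$ | Gradient calls, in units of $\sqrt{L/\mu}\log\frac1\varepsilon$ |
|---|---|---|
| Separate lower bounds [1] | $\ge 1/5$ | $\ge 1/2$ |
| Single-machine lower bound [9] | none | $\ge 1$ |
| IAPGD + AGD [1] | $2$ | logarithmic |
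| Sliding [7, 8] | $O(1)$ | $O(1)$ |
| **Joint lower and upper bound (this work)** | $1/(2\sin\theta)$ | $\theta/\sin\theta$ |

*Table 1: Leading constants for reducing the distance to the solution by a factor $\varepsilon$.*

**Optimality.** As in [1], the lower bounds assume that iterates lie in the span of what has been observed. Budgets are fixed in advance. Within them, an algorithm may be adaptive and randomized. We make no claim about rounds of unbounded random length, or about the summand gradient oracle. Appendix E discusses the earlier results and techniques on which we build.

## 3 Lower complexity bounds

We start from $x^0=0$ and use the span model of [1], with a budget $H_i\in\{1,2,\dots,\infty\}$ for each client.

**Assumption 3.1.** Client $i$ holds a subspace $S_i\subseteq\mathbb R^d$, initially $\{0\}$.

- A *local call* chooses $z\in S_i$ and adds $\nabla f_i(z)$ to $S_i$.
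- A *round* consists of at most $H_i$ local calls by each client $i$, followed by a communication that replaces every $S_i$ with $S_1+\dots+S_n$.
- If $H_i=\infty$, the client may make any finite number of calls. It may also request $\mathrm{prox}_{\beta f_i}(z)$ for any $\beta>0$ and $z\in S_i$.
- The output after $K$ rounds satisfies $x_i^K\in S_i$.

Let $\mathcal E_K$ be the minimax value of $\|x^K-x^\star\|/\|x^\star\|$. The worst case is over all dimensions and all admissible $f_i$ with $x^\star\neq0$.

### 3.1 Lower complexity bounds for any penalty and any budgets

The rate has two ingredients. The first is the matrix
$$M:=I+\Lambda^{1/2}\big(W+\mathrm{Diag}(\mu_i)\big)^{-1}\Lambda^{1/2},\qquad \Lambda:=\mathrm{Diag}(L_i-\mu_i).$$
It satisfies $M\succ I$. Throughout, $n\times n$ matrices act on $\mathbb R^{nd}$ blockwise.

The second is a problem about chords of a circle. For $0<u<v$ with $uv\ge1$, and $P\in\mathbb C$, put $B(P):=u+v+2\,\mathrm{Re}\,P$. Define
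$$r_H(u,v):=\min\left\{\sqrt{\frac{B(P_0)}{B(P_H)}}\ :\ |P_0|^2=\dots=|P_H|^2=uv,\quad |P_j-P_{j-1}|^2\le B(P_j)\ \text{ for } 1\le j\le H\right\}. \tag{3}$$
The smallest ratio on the whole circle defines
$$r_\infty(u,v):=\frac{\sqrt v-\sqrt u}{\sqrt v+\sqrt u}.$$
For $uv<1$, set $r_H(u,v):=r_H(1/v,1/u)$.

A *sandwich* is a choice of numbers $0<u_i<v_i$ with $\mathrm{Diag}(u_i)\preceq M\preceq\mathrm{Diag}(v_i)$. Define
$$\rho^\star:=\inf_{\text{sandwiches}}\ \max_{1\le i\le n}\ r_{H_i}(u_i,v_i). \tag{4}$$

**Theorem 3.2.** For every $K\ge1$ and $c\in(0,1)$, there is an instance of (1) with $x^\star\ne0$ on which every algorithm satisfying Assumption 3.1 has
$$\|x^K-x^\star\|\ge c\,(\rho^\star)^K\|x^\star\|.$$
In particular, $\mathcal E_K\ge(\rho^\star)^K$.

### 3.2 Lower complexity bounds for the mixing objective

Consider (2) with $n\ge2$ and $\lambda>0$. The matrix $M$ has eigenvalue $v$ on $\mathbf 1$ and eigenvalue $u$ on $\mathbf 1^\perp$, where
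$$v=\frac L\mu,\qquad u=\frac{L+\lambda}{\mu+\lambda},\qquad 1<u<v. \tag{5}$$
Here we can also let the budget change from round to round.

**Theorem 3.3.** Suppose that every client may make $H^{(k)}\ge1$ calls in round $k$. There is an instance of (2) with $x^\star\neq0$ on which every algorithm satisfying Assumption 3.1 with these budgets has
$$\|x^K-x^\star\|\ge\prod_{k=1}^K r_{H^{(k)}}(u,v)\,\|x^\star\|.$$

## 4 Optimal algorithms

### 4.1 Gradient calls as proximal calls

Let $\ell_i=L_i-\mu_i$ and
$$g_i(z)=f_i\big(z/\sqrt{\ell_i}\big)-\frac{\mu_i}{2\ell_i}\|z\|^2 .$$
The function $f_i$ is admissible exactly when $g_i$ is convex and $1$-smooth. By Moreau's theorem [17], this holds exactly when $g_i(z)=\min_y\{h_i(y)+\frac12\|y-z\|^2\}$ for a closed proper convex function $h_i$. In that case $\nabla g_i(z)=z-\mathrm{prox}_{h_i}(z)$.

So a gradient call is one evaluation of $\mathrm{prox}_{h_i}$. Likewise, a call to $\mathrm{prox}_{\beta f_i}$ is one evaluation of $\mathrm{prox}_{\beta'h_i}$ at a multiple of the query, with $\beta'=1+\beta\ell_i/(1+\beta\mu_i)$.

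Call $(y,q)$ a *pair of $h$* if $-q\in\partial h(y)$, or equivalently if $y=\mathrm{prox}_h(y-q)$. In the variable $z=\Lambda^{1/2}x$,
$$nF=\sum_i g_i(z_i)+\tfrac12\langle z,(M-I)^{-1}z\rangle .$$
The solution is therefore characterized by
$$(y_i^\star,q_i^\star)\text{ is a pair of }h_i\text{ for all }i,\qquad y^\star=Mq^\star,\qquad z^\star:=\Lambda^{1/2}x^\star=(M-I)q^\star. \tag{6}$$

The *mirror* of $h$ is $\check h(y):=h^*(-y)$, where $h^*$ is the convex conjugate. The pairs of $\check h$ are those of $h$ with $y$ and $q$ exchanged, and
$$\mathrm{prox}_{\beta\check h}(z)=z+\beta\,\mathrm{prox}_{h/\beta}(-z/\beta). \tag{7}$$

### 4.2 Local steps along a circle

The step sizes come from an optimal path in (3).

**Lemma 4.1.** Let $0<u<v$, $t:=\sqrt{uv}\ge1$ and $1\le H\le\infty$. There are a finite $J\le H$, a number $\tau\in[0,1]$ and angles $\pi\ge\theta_0>\dots>\theta_J\ge0$ such that $P_j=te^{\mathrm i\theta_j}$ and $B_j=B(P_j)$ satisfy
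$$|P_j-P_{j-1}|^2=B_j-(1-\tau)B_{j-1},\qquad B_0=r_H^2B_J. \tag{8}$$
If $r_H>r_\infty$, we can also ensure that $J=H$, $\tau=1$ and all angles lie in $(0,\pi)$. With $\Delta_j=\theta_{j-1}-\theta_j$, we then have
$$t\sin\Delta_j>\sin\theta_j,\qquad \prod_{j=1}^H\frac{\sin\theta_{j-1}\,(t\sin\Delta_j-\sin\theta_j)}{t\sin\theta_j\,\sin\Delta_j}=r_H^2. \tag{9}$$

Fix a sandwich and write $r_i=r_{H_i}(u_i,v_i)$. If $u_iv_i\ge1$, client $i$ takes its parameters $J,\tau,P_j,B_j$ from Lemma 4.1, and we set
$$\mathcal L_i(P,q):=(Mq)_i+Pq_i,\qquad w_i:=\frac1{(v_i-u_i)(1-r_i^2)}.$$

If $u_iv_i<1$, the client is *mirrored*. It uses $\check h_i$ and $(1/v_i,1/u_i)$ in place of $h_i$ and $(u_i,v_i)$, including in $w_i$. For such a client, $\mathcal L_i(P,q):=q_i+P(Mq)_i$. We omit the client index on $J,\tau,P_j,B_j$.

Each client keeps an estimate $\omega_i\in\mathbb C^d$ of $\mathcal L_i(P,q^\star)$. A gradient call moves $P$ along one chord without increasing a suitable error. Communication returns $P$ to $P_0$, which contracts that error.

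> **Algorithm 1.**
>
> *Round 1.* Each client computes $y_i=\mathrm{prox}_{h_i}(0)$. The server sets $\hat q=M^{-1}y$ and sends $\omega_i=\mathcal L_i(P_0,\hat q)$ to client $i$.
>
> *Rounds $2,\dots,K$.* For $j=1,\dots,J$, with $\delta=P_j-P_{j-1}$, client $i$ performs
> $$z\leftarrow\frac{\tau B_{j-1}\,y_i+2\,\mathrm{Re}(\bar\delta\,\omega_i)}{|\delta|^2},\qquad y_i\leftarrow\mathrm{prox}_{h_i}(z),\qquad \omega_i\leftarrow\omega_i+\delta\,(y_i-z).$$
> The server then computes
> $$\hat q\leftarrow\arg\min_{q\in\mathbb R^{nd}}\sum_i w_i\|\mathcal L_i(P_J,q)-\omega_i\|^2$$
> and sends back $\omega_i\leftarrow\mathcal L_i(P_0,\hat q)$.
>
> *Output.* $x^K=\Lambda^{-1/2}(M-I)\hat q$.

**Theorem 4.2.** For any sandwich, Algorithm 1 satisfies Assumption 3.1 and
$$\|x^K-x^\star\|\le C\,\big(\max_i r_i\big)^K\|x^\star\|,$$
where $C$ does not depend on $K$, $d$ or the functions $f_i$. Together with Theorem 3.2, this gives
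$$\lim_{K\to\infty}\mathcal E_K^{1/K}=\rho^\star .$$
For (2) with all $H_i=H$ and the sandwich (5), the algorithm and Theorem 3.3 give
$$r_H(u,v)^K\le\mathcal E_K\le\sqrt{L/\mu}\;r_H(u,v)^{K-1}.$$

## 5 Examples

### 5.1 The mixing objective

Let $u,v$ be as in (5), and put
$$\kappa=\frac vu,\qquad a=\arcsin\frac1{2\sqrt u},\qquad \sigma(\theta)=\sin\min\left\{\theta,\frac\pi2\right\}.$$

**Corollary 5.1.** As $\kappa\to\infty$, uniformly in $u$ and $H$,
$$\log\frac1{r_H(u,v)}=\big(2+O(\kappa^{-1/2})\big)\frac{\sigma(Ha)}{\sqrt\kappa}.$$
If also $u\to\infty$, the least $H$ with $r_H=r_\infty$ is $(\pi+o(1))\sqrt u$.

**Corollary 5.2.** Fix $A,G>0$. Let $\lambda/\mu$, $L/\lambda$ and $\log\frac1\varepsilon/\log\frac L\mu$ all tend to infinity. Consider schedules that are fixed in advance and common to all clients, and that use at most
$$K=\frac A2\sqrt{\frac\lambda\mu}\,\log\frac1\varepsilon\ \text{ rounds}\qquad\text{and}\qquad N=G\sqrt{\frac L\mu}\,\log\frac1\varepsilon\ \text{ gradient calls per client}.$$
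Eventually, relative error $\varepsilon$ can be guaranteed if $A\,\sigma(G/A)>1$, and cannot be guaranteed if $A\,\sigma(G/A)<1$.

The Pareto frontier is thus $(A,G)=(1/\sin\theta,\ \theta/\sin\theta)$ for $0<\theta\le\pi/2$. Either constant alone can approach $1$. However, $A\to1$ forces $G\ge\pi/2-o(1)$, and $G\to1$ forces $A\to\infty$. The best common value is $1/\sin1\approx1.19$.

### 5.2 General penalties

Let $\kappa^\star$ be the infimum of the condition number of $DMD$ over positive diagonal matrices $D$. Let $R=\mathrm{Diag}(1/H_i)$, with $1/\infty=0$.

**Corollary 5.3.** If all $H_i=\infty$, then
$$\rho^\star=\frac{\sqrt{\kappa^\star}-1}{\sqrt{\kappa^\star}+1}.$$
For arbitrary budgets, with $\chi:=\max\{\kappa^\star,\lambda_{\max}(RMR)\}$,
$$\frac1{8\sqrt\chi}\le1-\rho^\star\le\frac2{\sqrt\chi}.$$

The quantity $\kappa^\star$ can be far smaller than $\lambda_{\max}(W)/\mu$. For example, let $W$ be $\lambda$ times the Laplacian of a star with degree matrix $\mathrm{Deg}$, and let $\mu_i=\mu\le\lambda$. Then $\frac\mu3\mathrm{Deg}\preceq W+\mu I\preceq3\lambda\,\mathrm{Deg}$. Hence $\kappa^\star\le9\lambda/\mu$, while $\lambda_{\max}(W)/\mu=n\lambda/\mu$.

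## A Table of frequently used notation

| Symbol | Meaning | Defined in |
|---|---|---|
| $H_i$ | Local calls of client $i$ per round | Assumption 3.1 |
| $M$ | Matrix combining penalty and curvature | Section 3.1 |
| $u_i,v_i$ | Lower and upper diagonal bounds on $M$ | Section 3.1 |
| $r_H,\ \rho^\star$ | Rate of one client, optimal rate | (3), (4) |
| $h_i,\ \check h_i$ | Proximal form of $f_i$, and its mirror | Section 4.1 |
| $y^\star,q^\star,z^\star$ | Reparametrized solution | (6) |
| $P_j,B_j,\tau$ | Parameters of the local steps | Lemma 4.1 |

## B Missing parts for Section 4

**Proof of Lemma 4.1.** If $t=1$, the single chord from $-1$ to $1$ is feasible in (3), because $4\le u+v+2$. So $r_H=r_\infty$, and (8) holds with $J=1$ and $\tau=0$.

Now assume $t>1$. Every chord of length at most $\sqrt v-\sqrt u$ is feasible. Thus $r_H=r_\infty$ for all large $H$, and it suffices to treat finite $H$.

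Reflecting points into the upper half-plane preserves $B$ and does not lengthen chords. We may therefore use angles in $[0,\pi]$, and we write $B(\theta)$ for $B(te^{\mathrm i\theta})$.

*The longest step.* For $0\le\theta\le\alpha\le\pi$, define
$$G_\tau(\alpha,\theta):=|te^{\mathrm i\theta}-te^{\mathrm i\alpha}|^2-B(\theta)+(1-\tau)B(\alpha).$$
Expanding the square gives
$$G_\tau(\alpha,\theta)=c_\tau(\alpha)-2t\,|1+te^{\mathrm i\alpha}|\cos\big(\theta-m(\alpha)\big).$$
Here $c_\tau(\alpha)=2t^2-u-v+(1-\tau)B(\alpha)$ and $m(\alpha)=\arg(1+te^{\mathrm i\alpha})\in[0,\alpha]$.

So $G_\tau(\alpha,\cdot)$ strictly decreases on $[0,m(\alpha)]$ and increases on $[m(\alpha),\alpha]$. Also $G_\tau(\alpha,\alpha)=-\tau B(\alpha)\le0$. The set where $G_\tau(\alpha,\cdot)\le0$ is thus an interval $[\Theta_\tau(\alpha),\alpha]$.

The cosine formula gives three facts:

- $\Theta_\tau(\alpha)$ is jointly continuous in $(\tau,\alpha)$.
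- $G_\tau(\alpha,\Theta_\tau(\alpha))=0$ whenever $\Theta_\tau(\alpha)>0$.
- $\Theta_0(\pi)=\pi$, because $m(\pi)=\pi$.

Since $G_1(\alpha,\theta)$ increases in $\alpha\in[\theta,\pi]$, the map $\Theta_1$ is nondecreasing. Every feasible path in (3) therefore has $\theta_j\ge\Theta_1^j(\theta_0)$, where the superscript denotes iteration. Hence
$$r_H^2=\min_{\alpha\in[0,\pi]}\frac{B(\alpha)}{B(\Theta_1^H(\alpha))}. \tag{10}$$

*Case 1: $\Theta_1^H(\pi)=0$.* Here $r_H=r_\infty$. Let $\tau$ be the least parameter with $\Theta_\tau^H(\pi)=0$. It is positive, since $\Theta_0(\pi)=\pi$.

For smaller parameters the first $H$ iterates of $\pi$ are all positive, so consecutive iterates satisfy $G=0$. By continuity, the angles $\theta_j=\Theta_\tau^j(\pi)$ satisfy $G_\tau(\theta_{j-1},\theta_j)=0$. They strictly decrease because $G_\tau(\theta,\theta)<0$. This proves (8).

*Case 2: $\Theta_1^H(\pi)>0$.* Let $\alpha_0<\pi$ be the largest zero of $\Theta_1^H$. The minimum in (10) may be taken over $[\alpha_0,\pi]$.

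On this interval, the angles $\theta_j=\Theta_1^j(\alpha)$ satisfy $G_1(\theta_{j-1},\theta_j)=0$; at $\alpha_0$ this follows by continuity. Hence $\theta_j<m(\theta_{j-1})\le\theta_{j-1}$. Moreover $(\theta_{j-1},\theta_j)\ne(\pi,0)$, since otherwise we would be in Case 1.

It follows that $0<\Delta_j<\pi$. The cosine formula also shows that
$$\partial_\theta G_1(\theta_{j-1},\theta_j)=-2t\,(t\sin\Delta_j-\sin\theta_j)$$
is negative, which is the inequality in (9). By the implicit function theorem,
$$\frac{d\theta_j}{d\theta_{j-1}}=\frac{t\sin\Delta_j}{t\sin\Delta_j-\sin\theta_j}>0 .$$

The logarithmic derivative of the ratio in (10) is
$$2t\left(\frac{\sin\theta_H}{B_H}\,\frac{d\theta_H}{d\alpha}-\frac{\sin\theta_0}{B_0}\right).$$
It is negative at $\alpha_0$, where $\theta_H=0<\theta_0<\pi$. It is positive at $\pi$, where $0<\theta_H<\theta_0=\pi$. So the minimum is interior and the derivative vanishes there. That equation is the product formula in (9). ∎

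## C Proofs of Theorems 3.2 and 3.3

We build functions from *blocks* of coordinates, so that one round crosses at most one block. We first construct an extremal block for a single client. A separation argument then shows that the blocks of different clients can be fitted together.

### C.1 Chains and blocks

A *chain* is a list of triples $(\xi_j,\gamma_j,\gamma_j')\in\mathbb R_+^3$, $1\le j\le D$, such that
$$\gamma_{j+1}\xi_{j+1}\le\gamma_j'(\xi_j-\gamma_j)\qquad(1\le j\le D). \tag{11}$$
Terms with index $D+1$ are read as $0$. We write $\zeta=\gamma-\gamma'\in\mathbb R^D$, and $E_j$ for the span of the first $j$ coordinate vectors.

**Lemma C.1.** For every chain there is a convex $h:\mathbb R^D\to\mathbb R$ with the following properties.

(a) $(\xi,\zeta)$ is a pair of $h$.

(b) $\mathrm{prox}_h(E_{j-1})\subseteq E_j$ for $1\le j\le D$.

(c) If $\gamma_j'=0$, then $\mathrm{prox}_{\beta h}(E_j)\subseteq E_j$ for all $\beta>0$.

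Properties (b) and (c) also hold for $\check h$.

*Proof.* Let $h=\max_{j\le D+1}p_j$, where
$$p_j(y)=-\sum_{k<j}(\zeta_ky_k+\gamma_k\gamma_k')-\gamma_jy_j .$$
Consecutive pieces differ by
$$p_{j+1}(y)-p_j(y)=\gamma_j'(y_j-\gamma_j)-\gamma_{j+1}y_{j+1}. \tag{12}$$
By (11), the last piece is active at $\xi$. Its gradient is $-\zeta$, which proves (a).

Let $h_j=\max_{k\le j}p_k$. For $z\in E_{j-1}$, the point $y=\mathrm{prox}_{h_j}(z)$ equals $z$ minus a convex combination of $\nabla p_1,\dots,\nabla p_j$. So $y\in E_j$ and $y_j\le\gamma_j$.

By (12), $p_{k+1}(y)\le p_k(y)$ for all $k\ge j$, and thus $h(y)=h_j(y)$. Since $h\ge h_j$ everywhere, $y=\mathrm{prox}_h(z)$. This proves (b).

If $\gamma_j'=0$, then (12) gives $h=h_j$ on all of $E_j$. Since $\mathrm{prox}_{\beta h_j}$ maps $E_j$ into itself, (c) follows in the same way. The claims about $\check h$ follow from (7). ∎

A *$(\rho,H)$-block* is a chain that satisfies
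$$\rho^2\gamma_1\xi_1\le\gamma_D'(\xi_D-\gamma_D)$$
and has either $D=H$, or $D=2$ and $\gamma_1'=0$. It remains a block if it is scaled by a positive number or if $\rho$ is decreased. A block followed by its multiples by $\rho,\rho^2,\dots,\rho^{T-1}$ is a chain.

Consider a chain made of blocks for budget $H$. By Lemma C.1 and Section 4.1, **the local calls of one round, started within the first $k$ blocks, stay within the first $k+1$ blocks.**

**Lemma C.2.** For $0<u<v$ with $uv\ge1$, there is an $(r_H(u,v),H)$-block with $\gamma_1\xi_1>0$ and
$$\langle\xi-u\zeta,\ \xi-v\zeta\rangle=0. \tag{13}$$

*Proof.* Write $r=r_H$ and $t=\sqrt{uv}$.

If $r=r_\infty$, take the two triples $(t,1,0)$ and $(rt,0,r)$. They form a block, and the left side of (13) equals
$$-t(\sqrt v-\sqrt u)^2+r^2t(\sqrt v+\sqrt u)^2=0 .$$

Otherwise, take the angles of Lemma 4.1 and set
$$(\xi_j,\gamma_j,\gamma_j')=c_j\,(t\sin\Delta_j,\ \sin\theta_j,\ \sin\theta_{j-1}),\qquad 1\le j\le H.$$
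Choose $c_1=1$, and then $c_2,\dots,c_H>0$ so that (11) is an equality for $j<H$. This is possible by the inequality in (9).

Put $\Phi_j=\gamma_j\xi_j$ for $j\le H$, and $\Phi_{H+1}=\gamma_H'(\xi_H-\gamma_H)$. The product in (9) says that $\Phi_{H+1}=r^2\Phi_1$. So we have a block.

Comparing real and imaginary parts shows that $\xi_j+\gamma_jP_{j-1}-\gamma_j'P_j=0$. Expand the squared modulus of this expression, using
$$2\,\mathrm{Re}\,P_j=B_j-u-v,\qquad 2\,\mathrm{Re}(P_j\bar P_{j-1})=2uv-B_j .$$
The result is
$$(\xi_j-u\zeta_j)(\xi_j-v\zeta_j)=B_j\Phi_{j+1}-B_{j-1}\Phi_j .$$
The sum over $j$ is $B_H\Phi_{H+1}-B_0\Phi_1$, which vanishes by (8). ∎

### C.2 Fitting the clients together

Let $\Gamma(y,q)$ be the $2\times2$ Gram matrix of two vectors. Fix $0<\rho<\rho^\star$. Let $\mathcal G_i$ be the convex cone generated by $\Gamma(\xi,\zeta)$ and $\Gamma(\zeta,\xi)$, over all $(\rho,H_i)$-blocks.

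**Lemma C.3.** There are $q_1,\dots,q_n\in\mathbb R^n$, not all zero, such that $\Gamma((Mq)_i,q_i)\in\mathcal G_i$ for every $i$.

*Proof.* We first check that $\mathcal G_i$ is closed. Normalize a block by $\|\xi\|^2+\|\zeta\|^2=1$. By (11), for each $j$ either $\gamma_j'=0$, so that $\gamma_j=\zeta_j\le1$, or $\gamma_j\le\xi_j\le1$. The normalized blocks therefore form a compact set. So $\mathcal G_i$ is generated by a compact set of trace-one matrices, and it is closed.

Let $\mathcal S$ be the set of tuples $\big(\Gamma((Mq)_i,q_i)\big)_{i\le n}$ with $\sum_i\|q_i\|^2=1$. It is a linear image of the positive semidefinite $n\times n$ matrices of trace one. Hence it is compact and convex.

Suppose that $\mathcal S$ misses $\prod_i\mathcal G_i$. Strict separation gives linear functionals $\phi_i$ that are nonnegative on $\mathcal G_i$ and whose sum is negative on $\mathcal S$. We view $\phi_i$ as a quadratic form on $\mathbb R^2$. In particular,
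$$\sum_i\phi_i\big((Mq)_i,q_i\big)<0\qquad\text{for all } q\in\mathbb R^n\setminus\{0\}. \tag{14}$$

After adding a small multiple of $y^2+q^2$, we may assume that each $\phi_i$ is nondegenerate and is positive on $\mathcal G_i\setminus\{0\}$.

The triples $(0,0,0)$ and $(\xi,0,\gamma')$ form a block for all $\xi,\gamma'\ge0$. So $\phi_i(y,q)>0$ for all nonzero $(y,q)$ with $yq\le0$. This leaves two cases.

- **$\phi_i$ is indefinite.** Then $\phi_i=c_i(y-u_iq)(y-v_iq)$ with $c_i>0$ and $0<u_i<v_i$. We must have $r_{H_i}(u_i,v_i)<\rho$. Otherwise Lemma C.2 would give a nonzero element of $\mathcal G_i$ on which $\phi_i$ vanishes. If $u_iv_i<1$, this element is $\Gamma(\zeta,\xi)$ for the block belonging to $(1/v_i,1/u_i)$.

- **$\phi_i$ is positive definite.** Choose $u_i<1$ close to $1$, and $v_i=1/u_i$. By the case $t=1$ in Appendix B, $r_{H_i}(u_i,v_i)=\frac{1-u_i}{1+u_i}<\rho$. For small $c_i>0$, the form $c_i(y-u_iq)(y-v_iq)$ lies below $\phi_i$. Replacing $\phi_i$ with it preserves (14).

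We claim that these $u_i,v_i$ form a sandwich. If $M\not\preceq\mathrm{Diag}(v_i)$, then $Mq=s\,\mathrm{Diag}(v_i)q$ for some $q\ne0$ and $s>1$. If $M\not\succeq\mathrm{Diag}(u_i)$, then $Mq=s\,\mathrm{Diag}(u_i)q$ for some $q\neq0$ and $s<1$. In either case every term in (14) is nonnegative, which is impossible.

This sandwich gives $\rho^\star<\rho$, a contradiction. ∎

### C.3 Proof of Theorem 3.2

There is nothing to prove if $\rho^\star=0$. Otherwise fix $0<\rho<\rho^\star$ and $T>K$, and take $q$ from Lemma C.3. We construct $h_i$ in three steps.

1. Write $\Gamma((Mq)_i,q_i)$ as a finite sum of matrices $\Gamma(\xi,\zeta)$ or $\Gamma(\zeta,\xi)$ of blocks. Extend each block to a chain with $T$ copies, scaled by $1,\rho,\dots,\rho^{T-1}$. Take the function $h$ of Lemma C.1 for a term of the first kind, and $\check h$ for a term of the second kind.

2. Add these functions on disjoint sets of coordinates. Call the coordinates of all the $k$-th copies *level $k$*. Pad the levels with unused coordinates, so that every level of every client has the same dimension $d_0\ge n$.

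3. Lemma C.1(a) gives a pair of this sum. Its first level has the same Gram matrix as $((Mq)_i,q_i)$, so an orthogonal map of $\mathbb R^{d_0}$ carries the former onto the latter. Apply this map on every level, and call the resulting function $h_i$.

Now $q_i^\star=(q_i,\rho q_i,\dots,\rho^{T-1}q_i)$ and $y^\star=Mq^\star$ satisfy (6). Thus level $k$ of $x^\star$ is $\rho^{k-1}$ times its first level, which is nonzero.

By Section C.1 and induction, after $K$ rounds every $S_i$ lies in the first $K$ levels. Communication preserves this, because all clients have the same levels. Therefore
$$\frac{\|x^K-x^\star\|^2}{\|x^\star\|^2}\ge\frac{\rho^{2K}-\rho^{2T}}{1-\rho^{2T}}.$$
Choose $\rho$ close to $\rho^\star$ and $T$ large. ∎

### C.4 Proof of Theorem 3.3

Write $r^{(k)}=r_{H^{(k)}}(u,v)$. As level $k\le K$, use the block of Lemma C.2 for budget $H^{(k)}$. Scale it so that its first triple has $\gamma\xi=\prod_{l<k}(r^{(l)})^2$. As level $K+1$, use the single triple $(vb,b,0)$, where $b>0$ and $vb^2=\prod_{k\le K}(r^{(k)})^2$.

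These levels form a chain. By (11), $\xi_j\zeta_j\le\gamma_j\xi_j-\gamma_{j+1}\xi_{j+1}$. Summing over the whole chain gives $\langle\xi,\zeta\rangle\le1$.

Every level satisfies (13). On each level, the vectors
$$\zeta^v=\frac{\xi-u\zeta}{v-u},\qquad \zeta^u=\frac{v\zeta-\xi}{v-u}$$
are therefore orthogonal. They satisfy $\zeta=\zeta^v+\zeta^u$ and $\xi=v\zeta^v+u\zeta^u$.

Add one unused coordinate to each level. Give client $i$ the function of Lemma C.1, with each level rotated by the angle $2\pi i/n$ in the plane of $\zeta^u$ and the new coordinate. Levels with $\zeta^u=0$ are not rotated.

The vector $\zeta^v$ is common to all clients, and the rotated copies of $\zeta^u$ sum to zero. So the rotated pairs satisfy $y^\star=Mq^\star$, and (6) holds.

Since $(s-1)^2/s$ increases for $s\ge1$,
$$\|z_i^\star\|^2=\sum_{\text{levels}}\Big[(v-1)^2\|\zeta^v\|^2+(u-1)^2\|\zeta^u\|^2\Big]\le\frac{(v-1)^2}v\langle\xi,\zeta\rangle\le\frac{(v-1)^2}v .$$

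After $K$ rounds the output vanishes on level $K+1$. On that level, $z_i^\star$ has squared norm
$$(v-1)^2b^2=\frac{(v-1)^2}v\prod_{k\le K}(r^{(k)})^2 .$$
Dividing the two estimates proves the theorem. ∎

## D Proofs for Sections 4 and 5

### D.1 Towards the proof of Theorem 4.2

Define
$$\mathcal D_i(y):=h_i(y)-h_i(y_i^\star)+\langle q_i^\star,y-y_i^\star\rangle\ \ge0 .$$
For a mirrored client, use $\check h_i$ and exchange $y_i^\star$ and $q_i^\star$, both here and in the next proof.

**Lemma D.1.** Let $\omega^j,y^j$ be the state of client $i$ after $j$ local steps of a round. The quantity
$$\|\mathcal L_i(P_j,q^\star)-\omega^j\|^2+\tau B_j\,\mathcal D_i(y^j)$$
is nonincreasing in $j$.

*Proof.* Drop the index $i$. Let $z^j$ be the $j$-th query, and put
$$q^j=y^j-z^j,\qquad \Omega^j=y^\star+P_jq^\star-\omega^j .$$
Put $\delta=P_j-P_{j-1}$ and $b=2\,\mathrm{Re}\,\delta=B_j-B_{j-1}\ge0$. Then (8) reads $|\delta|^2=b+\tau B_{j-1}$.

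We have $\Omega^j-\Omega^{j-1}=\delta(q^\star-q^j)$. Also $\mathrm{Re}\big(\bar\delta(P_j+P_{j-1})\big)=0$, because $|P_j|=|P_{j-1}|$. Using the definition of $z^j$,
$$\begin{aligned}\mathrm{Re}\big(\bar\delta(\Omega^j+\Omega^{j-1})\big)&=by^\star-2\,\mathrm{Re}(\bar\delta\omega^{j-1})-|\delta|^2q^j\\&=b(y^\star-y^j)+\tau B_{j-1}(y^{j-1}-y^j).\end{aligned}$$

Take the inner product with $q^\star-q^j$, which is a subgradient of $\mathcal D$ at $y^j$. This gives
$$\|\Omega^j\|^2-\|\Omega^{j-1}\|^2\le-b\,\mathcal D(y^j)+\tau B_{j-1}\big(\mathcal D(y^{j-1})-\mathcal D(y^j)\big).$$
The claim follows because $b+\tau B_{j-1}\ge\tau B_j$. ∎

**Lemma D.2.** Let $\rho=\max_i r_i$. For every $e\in\mathbb R^{nd}$,
$$\sum_i w_i\|\mathcal L_i(P_0,e)\|^2\le\rho^2Q(e),\qquad\text{where } Q(e):=\sum_i w_i\|\mathcal L_i(P_J,e)\|^2 .$$
Moreover, $Q$ is positive definite.

*Proof.* Put $\phi_i=\langle(Me)_i-u_ie_i,\ (Me)_i-v_ie_i\rangle$. For an unmirrored client and $|P|^2=u_iv_i$,
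$$\|\mathcal L_i(P,e)\|^2=\phi_i+B(P)\,\langle(Me)_i,e_i\rangle. \tag{15}$$
Since $B_0=r_i^2B_J$, it follows that
$$w_i\Big(\|\mathcal L_i(P_0,e)\|^2-r_i^2\|\mathcal L_i(P_J,e)\|^2\Big)=\frac{\phi_i}{v_i-u_i}.$$
Mirroring divides both $\phi_i$ and $v_i-u_i$ by $u_iv_i$. So this identity holds for every client.

Let $\Sigma=\mathrm{Diag}(v_i-u_i)$ and $X=\Sigma^{-1/2}(M-\mathrm{Diag}(u_i))\Sigma^{-1/2}$. The sandwich condition says $0\preceq X\preceq I$. With $e'=\Sigma^{1/2}e$,
$$\sum_i\frac{\phi_i}{v_i-u_i}=\langle Xe',(X-I)e'\rangle\le0 .$$
This proves the inequality.

Finally, $P_J$ is never a negative real number, because $\theta_J<\pi$. Hence $\mathcal L_i(P_J,e)=0$ forces $\langle(Me)_i,e_i\rangle\le0$. If $Q(e)=0$, then $\langle Me,e\rangle\le0$, and so $e=0$. ∎

### D.2 Proof of Theorem 4.2

Every vector in Algorithm 1 is a linear combination of available gradients. Client $i$ makes $J\le H_i$ calls per round. Thus Assumption 3.1 holds.

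At the end of round $k$, put $e=q^\star-\hat q$ and
$$\Psi^k=Q(e)+\sum_i w_i\,\tau B_J\,\mathcal D_i(y_i).$$

*Contraction.* The server's least-squares step is an orthogonal projection onto a real subspace that contains $(\mathcal L_i(P_J,q^\star))_i$. Hence the new error $e^+$ satisfies
$$Q(e^+)\le\sum_i w_i\|\mathcal L_i(P_J,q^\star)-\omega_i^J\|^2 .$$
Apply Lemma D.1, and then Lemma D.2 together with $B_0\le\rho^2B_J$. With $e$ and $y_i$ taken at the end of round $k$,
$$\Psi^{k+1}\le\sum_i w_i\Big(\|\mathcal L_i(P_0,e)\|^2+\tau B_0\,\mathcal D_i(y_i)\Big)\le\rho^2\Psi^k .$$

*Initialization.* After round 1, $(y_i,y_i)$ is a pair of both $h_i$ and $\check h_i$. Let $s_i=y_i-y_i^\star$ and $s_i'=q_i^\star-y_i$. Then $s_i+s_i'=-z_i^\star$, and convexity gives $0\le\mathcal D_i(y_i)\le\langle s_i,s_i'\rangle$. Since $(Me)_i=-s_i$,
$$\|Me\|^2+\sum_i\mathcal D_i(y_i)\le\|z^\star\|^2. \tag{16}$$

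So $\Psi^1=O(\|x^\star\|^2)$. The form $Q$ is given by a positive definite $n\times n$ matrix, and $x^\star-x^K=\Lambda^{-1/2}(M-I)e$. This proves the first bound. Taking the infimum over sandwiches and using Theorem 3.2 gives the limit.

*The mixing objective.* Here all clients have the same parameters, and $(M-uI)(M-vI)=0$. By (15), $\Psi^k$ is a constant multiple of
$$\langle e,Me\rangle+\tau\sum_i\mathcal D_i(y_i).$$
By (16) and $M\succeq I$, this expression is at most $\|z^\star\|^2$ after round 1. Finally, $\|(M-I)e\|^2\le v\langle e,Me\rangle$, which gives the factor $\sqrt v=\sqrt{L/\mu}$. ∎

### D.3 Proofs of Corollaries 5.1 and 5.2

On the circle $|P|=t=\sqrt{uv}$ we have $vB(P)=|v+P|^2$. So the ratio in (3) equals $|v+P_0|/|v+P_H|$. Put
$$a_\pm=\arcsin\frac{1\pm\kappa^{-1/2}}{2\sqrt u}.$$
Since $\sqrt v-\sqrt u\le\sqrt B\le\sqrt v+\sqrt u$, a feasible chord subtends an angle of at most $2a_+$. Conversely, every chord subtending at most $2a_-$ is feasible.

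The first fact gives $|P_H-P_0|\le2t\,\sigma(Ha_+)$ for every feasible path. For the second, take a chord of length $2t\,\sigma(Ha_-)$ on a line through $-v$, and divide its shorter arc into $H$ equal parts. This is a feasible path. Since $v-t\le|v+P_H|\le v+t$, we obtain
$$\frac{2\sigma(Ha_-)}{\sqrt\kappa+1}\le1-r_H\le\frac{2\sigma(Ha_+)}{\sqrt\kappa-1}.$$

Uniformly in $u\ge1$, we have $a_\pm=a(1+O(\kappa^{-1/2}))$. The function $\sigma$ is concave and nondecreasing, with $\sigma(0)=0$. Hence $\sigma(Ha_\pm)=\sigma(Ha)(1+O(\kappa^{-1/2}))$, which gives the formula of Corollary 5.1.

Equality $r_H=r_\infty$ requires a feasible path from $-t$ to $t$. The least such $H$ lies between $\pi/(2a_+)$ and $\lceil\pi/(2a_-)\rceil$. This completes Corollary 5.1.

In Corollary 5.2 we have $\kappa\sim\lambda/\mu$, $N/K\to\infty$ and $aN/K\to G/A$.

For the upper bound, use Theorem 4.2 with $H=\lfloor N/K\rfloor$. It gives relative error at most $\varepsilon^{A\sigma(G/A)+o(1)}$.

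For the lower bound, rounds without local calls can be deleted. Concavity and monotonicity of $\sigma$ give
$$\sum_k\sigma(H^{(k)}a)\le K\,\sigma(aN/K).$$
By Theorem 3.3 and Corollary 5.1, every schedule has worst-case relative error at least $\varepsilon^{A\sigma(G/A)+o(1)}$. ∎

### D.4 Proof of Corollary 5.3

The infimum of $\max_i v_i/u_i$ over sandwiches is $\kappa^\star$. This proves the first claim.

For the second, we show that whenever $v\ge1$,
$$\frac s5\le1-r_H(u,v)\le2s,\qquad s:=\frac{\min\{\sqrt u,H\}}{\sqrt v}. \tag{17}$$
This is immediate for $H=\infty$. If $uv<1$, then $s=\sqrt{u/v}$ for both $(u,v)$ and $(1/v,1/u)$. So we may assume that $H$ is finite and $uv\ge1$.

A feasible chord has $|v+P_{j-1}|\ge(1-v^{-1/2})|v+P_j|$. Hence $r_H\ge\max\{r_\infty,\,1-H/\sqrt v\}$, which gives the upper bound in (17).

For the lower bound, let $\theta=\min\{1,H/\sqrt u\}$. Divide the arc from angle $\pi/2$ to angle $\pi/2-\theta$ into $H$ equal parts. This path is feasible, because its chords have length at most $\sqrt v$ and $B\ge v$ on the arc. Using $B\le4v$,
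$$1-r_H\ge\frac{1-r_H^2}2\ge\frac{\sqrt{uv}\,\sin\theta}{4v}\ge\frac s5 .$$

Every sandwich has $v_i\ge M_{ii}>1$, so (17) applies. It also has $\max_i v_i/u_i\ge\kappa^\star$ and $\max_i v_i/H_i^2\ge\lambda_{\max}(RMR)$. Thus $1-\rho^\star\le2/\sqrt\chi$.

Conversely, let $\chi'>\chi$, and choose $U=\mathrm{Diag}(u_i)$ with $U\prec M\preceq\chi'U$. Then $M^{-1}\succeq U^{-1}/\chi'$ and $M^{-1}\succeq R^2/\chi'$. Averaging these two inequalities shows that
$$v_i=2\chi'\min\{u_i,H_i^2\}$$
completes a sandwich. By (17), $1-\rho^\star\ge1/(5\sqrt{2\chi'})$. Let $\chi'\downarrow\chi$. ∎

## E Related work on the lower complexity bounds

**Distributed lower bounds.** The idea of hiding successive coordinates from different machines goes back to Arjevani and Shamir [16]. It was adapted to (2) in [1]. Sadiev et al. [6] treat graph penalties with communication along edges, and construct particular hard graphs. These bounds use quadratic losses, hold up to constants, and treat the two resources separately. Theorem 3.2 holds for each given $W$. It also applies to communication along edges, although Algorithm 1 needs a server.

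**Exact rates for one resource.** Drori and Taylor [9] found the exact gradient complexity of smooth strongly convex minimization. The rate $1-\sqrt{\mu/L}$ is attained in [10, 11], and in [12] for composite problems.

Our chain condition (11) extends condition (20) of [9, Theorem 4], which is the case $\xi=(L/\mu)\zeta$. Letting $\xi$ and $\zeta$ point in different directions is what allows a block to resist communication as well. Lemma D.1 is a complex-valued variant of the potential arguments used for these optimal methods.

With exact proximal steps, rates of the form $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ are known for Peaceman–Rachford splitting [13, 14, 15]. Giselsson and Boyd [13] also choose a diagonal metric to minimize a condition number, a problem that goes back to Forsythe and Straus [19]. We therefore do not regard the upper bound for unlimited budgets as new. Corollary 5.3 adds that no span-respecting method beats this rate, whatever the penalty.

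**The separation argument.** Lemma C.3 follows the pattern of the lossless S-procedure of Megretski and Treil [18]. Direct sums make the set of hard behaviours convex, and a separating functional then certifies the rate of an algorithm.
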